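# Non-asymptotic Oracle Inequalities for the Lasso with an Arbitrary Convex Lipschitz Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle inequalities for the lasso are usually derived from a bound on the empirical process that is uniform over an $\ell_1$ ball. Such a bound holds for generalized linear models, but is false for general convex losses. We show that it is not needed. Take any convex loss with bounded partial derivatives, with $m$ parameters and $n$ observations, and assume curvature of the population risk only. Then the lasso attains the usual oracle bound for the $\ell_1$ error whenever the sparsity $s$ is at most of order $\sqrt{n\log m}$. This range is sharp: the worst-case error is the usual rate multiplied by $(1+s/\sqrt{n\log m})^{1/3}$, until it reaches the trivial bound. We also bound the excess risk when the population risk is smooth, and show that this bound can fail otherwise. For smooth criteria that are not sums of independent terms, such as the Cox partial likelihood, we show that pointwise bounds on two derivatives imply the uniform bound.

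**Keywords:** convex loss, Cox regression, finite sample, lasso, oracle inequality, uniform convergence.

## 1. Introduction

The lasso of Tibshirani (1996) is applied to convex criteria of many kinds, and its standard finite sample guarantee is an oracle inequality. Such inequalities were given by Bunea, Tsybakov and Wegkamp (2007) and Bickel, Ritov and Tsybakov (2009) for least squares, by van de Geer (2008) for Lipschitz functions of a linear predictor, and by Kong and Nan (2012) and Huang et al. (2013) for Cox regression. The general theory of Negahban et al. (2012) assumes curvature of the empirical criterion, which must then be verified model by model.

Let $Z_1,\dots,Z_n$ be iid with law $P$ and empirical measure $P_n$, and let $\Theta\subset\mathbf R^m$ be compact and convex. For an integrable loss $\gamma(\theta,z)$, put $l_n(\theta)=P_n\gamma(\theta,\cdot)$ and $l(\theta)=P\gamma(\theta,\cdot)$. A lasso solution is any
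$$
\hat\theta\in\arg\min_{\theta\in\Theta}\{l_n(\theta)+\lambda\|\theta\|_1\}.
$$
Fixed weights in the penalty can be absorbed by rescaling the coordinates. The excess risk is $\mathcal E(\theta)=l(\theta)-\bar l$, where $\bar l\le\min_\Theta l$ is the risk of a target that may lie outside the model.

Let $\theta^*\in\Theta$ have at most $s$ nonzero coordinates, and let $\mu$ measure the curvature of $l$. For $\lambda$ of order $\sqrt{\log m/n}$, one hopes that with large probability
$$
\|\hat\theta-\theta^*\|_1\le C\epsilon^*/\lambda,\qquad \mathcal E(\hat\theta)\le C\epsilon^*,\qquad\text{where }\ \epsilon^*=\mathcal E(\theta^*)+\lambda^2s/\mu. \tag{1.1}
$$
The proof of van de Geer (2008) rests on the uniform bound
$$
\sup_{\|\theta-\theta^*\|_1\le M}\big|(l_n-l)(\theta)-(l_n-l)(\theta^*)\big|\le \text{const}\times M\sqrt{\log m/n}, \tag{1.2}
$$
which comes from the contraction inequality.

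Kong and Nan (2012) met a loss to which contraction does not apply. Their iid substitute for the partial likelihood is convex and $\ell_1$-Lipschitz in $\theta$, but it is not a function of a single linear predictor. They proposed to dispense with (1.2), by bounding the deviation at each fixed $\theta$ and using that bound at $\hat\theta$. Since $\hat\theta$ depends on the data, this step is not justified as it stands. It does, however, raise a question that goes well beyond the Cox model: *does (1.1) hold for every convex $\ell_1$-Lipschitz loss, whether or not (1.2) does?*

The existing results leave this open. Van de Geer (2013) asks whether $\lambda\asymp\sqrt{\log m/n}$ suits nonlinear losses. She proves (1.2) for a fixed number of linear predictors, but her result for general Lipschitz losses excludes $m>n$. Feldman (2016) shows that for convex $\ell_1$-Lipschitz losses, both uniform convergence and empirical risk minimization can fail until $n$ is of order $m$. The sample size in the upper bound of Carmon, Livni and Yehudayoff (2024) is accordingly linear in $m$. Agarwal, Negahban and Wainwright (2012) obtain sparse rates for such losses, but for a multistage stochastic approximation algorithm and not for the lasso.

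We give the following answer, in which $K$ is the Lipschitz constant and $\lambda\asymp K\sqrt{\log m/n}$.

1. The first inequality in (1.1) holds for every such loss when $s\lesssim\sqrt{n\log m}$. The second also holds if the population risk is smooth and $\epsilon^*/\lambda$ is bounded (Theorem 3.1). Without smoothness it can fail even for $s=1$.
2. For all $s$, the worst-case $\ell_1$ error at a sparse risk minimizer is of exact order
$$
\frac{Ks}{\mu}\min\bigg\{\sqrt{\frac{\log m}{n}}\Big(1+\frac{s}{\sqrt{n\log m}}\Big)^{1/3},\ 1\bigg\} \tag{1.3}
$$
(Theorems 3.2 and 3.3).
3. For twice differentiable criteria, pointwise bounds on the first two derivatives imply (1.2), without independence or convexity (Theorem 3.4). This gives a valid pointwise argument for the Cox model.

The main idea is that the minimum of a convex criterion over a fixed convex set can be bounded below without uniform convergence. The region that the lasso must avoid has exponentially large covering numbers in $m$, but it is covered by only $2^s$ convex sets.

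Section 2 lists the assumptions. Section 3 treats in turn the oracle inequalities, the upper and lower bounds in (1.3), and criteria with dependent terms.

## 2. Assumptions

Fix $\theta^*\in\Theta$ with support in a set $S$ of size $s\ge1$, and write $\mathcal E^*=\mathcal E(\theta^*)$. The results hold for any $\theta^*$ satisfying the assumptions, so it may be chosen to minimize the bounds. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

**Assumption A.** For every $z$, the function $\gamma(\cdot,z)$ is convex on $\Theta$, and $|\gamma(\theta,z)-\gamma(\theta',z)|\le K\|\theta-\theta'\|_1$.

**Assumption B.** There is $D>0$ such that $\|(\theta-\theta^*)_S\|_1^2\le D\{\mathcal E(\theta)+\mathcal E^*\}$ for all $\theta\in\Theta$ with $\|\theta_{S^c}\|_1\le3\|(\theta-\theta^*)_S\|_1$.

**Assumption C.** There is $\mu>0$ such that $\mu\|(\theta-\theta^*)_S\|_2^2\le\mathcal E(\theta)+\mathcal E^*$ for all $\theta\in\Theta$.

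**Assumption D.** The function $\mathcal R$ is convex and differentiable on $\mathbf R^m$, satisfies $\mathcal R\le\mathcal E$ on $\Theta$, and $\|\nabla\mathcal R(\theta)-\nabla\mathcal R(\theta')\|_\infty\le H\|\theta-\theta'\|_1$ for some $H>0$.

Only Assumption A concerns the individual losses. Replacing $\gamma(\theta,z)$ by $\min_{\theta'\in\Theta}\{\gamma(\theta',z)+K\|\theta-\theta'\|_1\}$, we may suppose that it holds on $\mathbf R^m$. If the covariates are bounded by $K/2$, it covers:

- the iid loss of Kong and Nan (2012);
- conditional logit and structured hinge losses, with any number of alternatives;
- the stratified Cox model, where $Z$ is a whole stratum of arbitrary size and $\gamma$ is its negative log partial likelihood divided by that size.

Assumption B combines the usual margin and compatibility conditions. Indeed, if $\mathcal E(\theta)\ge\|f_\theta-\bar f\|^2/C_0$ and $\|(\theta-\theta^*)_S\|_1^2\le D(S)\|f_\theta-f_{\theta^*}\|^2$, as in van de Geer (2008), it holds with $D=2C_0D(S)$. Assumption C implies Assumption B with $D=s/\mu$.

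Both are needed only on an $\ell_1$ ball around $\theta^*$ whose radius exceeds the error bound being proved. To see this, intersect $\Theta$ with the ball. If all restricted solutions lie strictly inside it, then by convexity they are exactly the unrestricted solutions.

In Assumption D one may take $\mathcal R=\mathcal E$ when $l$ is convex with bounded second partial derivatives, even if the loss is not differentiable. Under the margin condition, with $f_\theta$ linear in normalized basis functions, one may always take the prediction error $\mathcal R(\theta)=\|f_\theta-\bar f\|^2/C_0$.

In Sections 3.1 and 3.2 we fix $x>0$ and suppose that
$$
32K\sqrt{\frac{\log(2m)+x}{n}}\le\lambda\le K. \tag{2.1}
$$
In particular, $Kx/n\le\lambda/1024$ and $K^2/n\le\lambda^2$.

We write $\mathcal V_M=\{\pm M\mathbf e_j:j\le m\}$ for the vertices of the $\ell_1$ ball of radius $M$. Every point of the ball is the mean of a distribution on $\mathcal V_M$. We shall repeatedly sample from such a distribution, which is Maurey's method (Pisier, 1981).

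## 3. Main results

### 3.1. Oracle inequalities for convex losses

We first make the loss nonnegative by subtracting a tangent plane, as Carmon, Livni and Yehudayoff (2024) do at the risk minimizer. Because $\theta^*$ need not minimize the risk, we use a nearby point.

**Lemma 3.1.** *Under Assumption A, there are $\theta_0\in\Theta$, a vector $v$ with $\|v\|_\infty\le\lambda/8$, and a function $g$ with $Pg=0$ and $\|g(z)\|_\infty\le2K$, such that*
$$
\mathcal E(\theta_0)\le\mathcal E^*,\qquad\|\theta_0-\theta^*\|_1\le8\mathcal E^*/\lambda,
$$
*and, for all $z$ and all $\delta\in\Theta_0:=\Theta-\theta_0$,*
$$
F(\delta,z):=\gamma(\theta_0+\delta,z)-\gamma(\theta_0,z)+\langle v-g(z),\delta\rangle\ge0 .
$$

*Proof.* Let $\theta_0$ minimize $l(\theta)+(\lambda/8)\|\theta-\theta^*\|_1$ over $\Theta$. Comparison with $\theta^*$ gives the two bounds.

By optimality, there are $y\in\partial l(\theta_0)$ and $v$ with $\|v\|_\infty\le\lambda/8$ such that $\langle y+v,\delta\rangle\ge0$ on $\Theta_0$. Every subgradient of a finite expectation of convex functions is the expectation of a measurable selection of subgradients (Bertsekas, 1973). So $y=Pg_0$ with $g_0(z)\in\partial\gamma(\theta_0,z)$. With $g=g_0-y$,
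$$
F(\delta,z)=\{\gamma(\theta_0+\delta,z)-\gamma(\theta_0,z)-\langle g_0(z),\delta\rangle\}+\langle y+v,\delta\rangle,
$$
and both terms are nonnegative. ∎

The function $F(\cdot,z)$ is convex, vanishes at $0$, and is $\ell_1$-Lipschitz with constant $L:=4K$. Its mean satisfies
$$
PF(\delta)\ge\mathcal E(\theta_0+\delta)-\mathcal E^*-\lambda\|\delta\|_1/8. \tag{3.1}
$$

Let $\mathcal T=\{\|P_ng\|_\infty\le\lambda/8\}$. By Hoeffding's inequality and (2.1), this event has probability at least $1-e^{-x}$. Put
$$
\hat\delta=\hat\theta-\theta_0,\qquad \sigma_0=\operatorname{sign}(\theta_{0,S}),\qquad u=(v-P_ng)_S-\lambda\sigma_0 .
$$
On $\mathcal T$ we have $\|u\|_\infty\le5\lambda/4$.

For $\delta$ on the segment $[0,\hat\delta]$, convexity shows that the penalized criterion at $\theta_0+\delta$ is at most its value at $\theta_0$. Also
$$
\|\theta_0+\delta\|_1-\|\theta_0\|_1\ge\langle\sigma_0,\delta_S\rangle+\|\delta_{S^c}\|_1-16\mathcal E^*/\lambda .
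$$
Hence, on $\mathcal T$,
$$
\Psi(\delta):=P_nF(\delta)+\tfrac34\lambda\|\delta_{S^c}\|_1\le\langle u,\delta_S\rangle+16\mathcal E^*\qquad\text{for all }\delta\in[0,\hat\delta]. \tag{3.2}
$$

The next lemma takes the place of (1.2). Its proof evaluates each loss at one point, chosen independently of that observation. This is the online-to-batch argument of Cesa-Bianchi, Conconi and Gentile (2004), used here to bound an empirical minimum from below.

**Lemma 3.2.** *Let $Q\subset\Theta_0\cap\{\|\delta\|_1\le M\}$ be nonrandom, nonempty, compact and convex. For any sample size $N$ and any $t>0$, with probability at least $1-e^{-t}$,*
$$
\min_QP_NF\ge\frac12\min_QPF-LM\Big(2\sqrt{\frac{\log(2m)}N}+\frac tN\Big).
$$

*Proof.* We use Theorem 2.11 of Shalev-Shwartz (2012). Let $f_1,\dots,f_N$ be convex and $G$-Lipschitz on a compact convex set $\Pi$, and let $\varphi$ be $\sigma$-strongly convex for the same norm. If $p_i$ minimizes $\varphi+\sum_{j<i}f_j$ over $\Pi$, then
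$$
\sum_if_i(p_i)\le\min_\Pi\sum_if_i+\max_\Pi\varphi-\min_\Pi\varphi+NG^2/\sigma .
$$

Let $\Pi$ be the set of distributions $p$ on $\mathcal V_M$ whose mean $\bar p$ lies in $Q$, with the $\ell_1$ norm. Take $f_i(p)=F(\bar p,Z_i)$, so that $G=LM$. Take $\varphi$ to be $\sigma$ times the negative entropy, which is $\sigma$-strongly convex and has range at most $\sigma\log(2m)$. Optimizing over $\sigma$ gives
$$
\sum_iF(\bar p_i,Z_i)\le N\min_QP_NF+2LM\sqrt{N\log(2m)} .
$$

The point $\bar p_i\in Q$ depends only on $Z_1,\dots,Z_{i-1}$. So $\xi_i=F(\bar p_i,Z_i)/(LM)$ lies in $[0,1]$ and has conditional mean at least $q=\min_QPF/(LM)$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we get $E\exp(-\sum\xi_i)\le e^{-Nq/2}$. By Markov's inequality, $\sum\xi_i\ge Nq/2-t$ with probability at least $1-e^{-t}$. ∎

**Theorem 3.1.** *Suppose Assumptions A and B and (2.1) hold, and let*
$$
M=200\Big\{\frac{\mathcal E^*}{\lambda}+D\Big(\lambda+\frac{Ks}{n}\Big)\Big\}.
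$$
*With probability at least $1-2e^{-x}$, every lasso solution satisfies*
$$
\|\hat\theta-\theta^*\|_1\le2M .
$$
*If Assumption D also holds, then with probability at least $1-3e^{-x}$ every solution satisfies in addition*
$$
\mathcal R(\hat\theta)\le5\lambda M\big(1+\sqrt{HM/K}\big).
$$

*Proof.* (a) *The $\ell_1$ error.* Note that $16\mathcal E^*\le0.08\lambda M$ and $\|\theta_0-\theta^*\|_1\le M/25$. On $\mathcal T$, (3.2) gives
$$
P_nF(\delta)\le1.33\lambda M\qquad\text{for }\delta\in[0,\hat\delta]\text{ with }\|\delta\|_1\le M. \tag{3.3}
$$

Suppose that $\|\hat\delta\|_1\ge M$, and take $\delta\in[0,\hat\delta]$ with $\|\delta\|_1=M$. Since $F\ge0$, (3.2) gives $2\|\delta_S\|_1\ge0.67M$. So $\delta$ belongs to one of the $2^s$ nonrandom convex sets
$$
Q_\sigma=\{\delta\in\Theta_0:\ \|\delta\|_1\le M,\ \langle\sigma,\delta_S\rangle\ge M/3\},\qquad\sigma\in\{-1,1\}^S .
$$

Every $\theta\in\theta_0+Q_\sigma$ satisfies
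$$
\|(\theta-\theta^*)_S\|_1\ge\frac M3-\frac M{25}\ge\frac M4,\qquad\|\theta_{S^c}\|_1\le\frac{2M}3+\frac M{25}\le\frac{3M}4 .
$$
Thus Assumption B applies, and by (3.1),
$$
\min_{Q_\sigma}PF\ge\frac{M^2}{16D}-2\mathcal E^*-\frac{\lambda M}8\ge12M\Big(\lambda+\frac{Ks}n\Big).
$$

Apply Lemma 3.2 with $t=s+x$ to each nonempty $Q_\sigma$. With probability at least $1-e^{-x}$, for all of them,
$$
\min_{Q_\sigma}P_nF\ge6M\Big(\lambda+\frac{Ks}n\Big)-\frac{\lambda M}4-\frac{4KM(s+x)}n\ge5\lambda M .
$$
This contradicts (3.3). Hence $\|\hat\delta\|_1<M$, which proves the first claim.

(b) *The risk.* Write $R(\delta)=\mathcal R(\theta_0+\delta)$, and let
$$
T_w(\delta)=R(w)+\langle\nabla R(w),\delta-w\rangle\le R(\delta).
$$
For an integer $k\ge1$, let $w$ range over the at most $(2m)^k$ averages of $k$ points of $\mathcal V_M$. We claim that
$$
\max_wT_w(\delta)\ge R(\delta)-4HM^2/k\qquad\text{whenever }\|\delta\|_1\le M. \tag{3.4}
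$$

Let $V_1,\dots,V_k$ be iid on $\mathcal V_M$ with mean $\delta$ and average $\bar V$. The vector $\bar V'=\bar V+(\delta-V_1)/k$ is independent of $V_1$. By Jensen's inequality and symmetry,
$$
ET_{\bar V}(\delta)-R(\delta)\ge E\langle\nabla R(\bar V),\delta-V_1\rangle=E\langle\nabla R(\bar V)-\nabla R(\bar V'),\delta-V_1\rangle\ge-\frac{4HM^2}k .
$$
This proves (3.4).

Put $r=4\lambda M+8KMk\log(2m)/n$, and consider the convex sets
$$
Q_w=\{\delta\in\Theta_0:\ \|\delta\|_1\le M,\ T_w(\delta)\ge r\}.
$$
By (3.1), $PF\ge r-0.13\lambda M$ on $Q_w$. Lemma 3.2 with $t=k\log(2m)+x$ shows that, with probability at least $1-e^{-x}$, $P_nF\ge1.6\lambda M$ on every $Q_w$. By (a) and (3.3), $\hat\delta$ lies in none of these sets. Therefore (3.4) and (2.1) give
$$
\mathcal R(\hat\theta)\le4\lambda M+\frac{\lambda^2Mk}{128K}+\frac{4HM^2}k .
$$
Take $k=\lceil\sqrt{HMK}/\lambda\rceil$. ∎

If $D=s/\mu$ and $s\le n\lambda/K$, then $M\le400\epsilon^*/\lambda$. This gives the first inequality in (1.1) for $s\lesssim\sqrt{n\log m}$. If moreover $\mathcal R=\mathcal E$ and $HM\lesssim K$, we obtain the second. We do not claim that this last restriction is sharp, but some smoothness is necessary.

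**Remark 3.1.** The following example adapts the construction of Feldman (2016). Let $d=6n$. As shown there, one can choose $2^n$ vectors in $\{-1,1\}^d$ with pairwise inner products at most $d/2$. Let $Z$ be a uniformly random subset of them. Let $\Theta$ consist of the points $(1-2t,a,b)$ with $a,b\in[0,\infty)^d$ and $\|a\|_1+\|b\|_1=t\le1/2$. Put
$$
\gamma(\theta,Z)=t^2+\max_{w\in Z}\big(\langle w,a-b\rangle-t/2\big)_+ ,
$$
an empty maximum being $0$. Assumptions A and C hold with $\theta^*=\mathbf e_1$, $\mathcal E^*=0$, $K=1$ and $\mu=1/4$.

The penalized criterion is at least $t^2+\lambda(1-t)$. With probability at least $1-e^{-1}$, some $w$ belongs to no $Z_i$. The point with $t=\lambda/2$ and $a-b=tw/d$ is then a lasso solution, and its excess risk is at least $\lambda/8$. Thus (1.2) and the second inequality in (1.1) fail in this example, while the first inequality holds.

### 3.2. The upper bound for arbitrary sparsity

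For larger $s$ we replace the $2^s$ sets by a smaller family, selected by one part of the sample and tested on the other.

Suppose Assumptions A and C hold, and put
$$
\epsilon^*=\mathcal E^*+\lambda^2s/\mu,\qquad\zeta=\epsilon^*/\lambda,\qquad\nu=\lambda^2s/\epsilon^*\le\mu .
$$
Assumption C at $\theta_0+\delta$ and at $\theta_0$, together with (3.1), gives
$$
\nu\|\delta_S\|_2^2\le2PF(\delta)+8\mathcal E^*+\lambda\|\delta\|_1/4 .
$$
Since $\lambda\|\delta_S\|_1/4\le\nu\|\delta_S\|_2^2/2+\epsilon^*/32$, it follows that
$$
\frac\nu4\|\delta_S\|_2^2\le PF(\delta)+\frac\lambda8\|\delta_{S^c}\|_1+5\epsilon^*\qquad\text{on }\Theta_0. \tag{3.5}
$$

Split the sample into two parts of sizes $n_1,n_2\ge n/3$, with empirical measures $P^{(1)}$ and $P^{(2)}$. For $a\ge1$ define
$$
G_j=\{\delta\in\Theta_0:\ P^{(j)}F(\delta)\le a\epsilon^*,\ \|\delta_{S^c}\|_1\le a\zeta\},\qquad h_j(y)=\max_{\delta\in G_j}\langle y,\delta_S\rangle .
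$$
The set $G_j$ is compact and convex, and contains $0$. Its diameter may be large, but the next lemma shows that it is short in each fixed direction.

**Lemma 3.3.** *For every nonrandom $y\in\mathbf R^S$,*
$$
Eh_j(y)\le C\sqrt a\,\zeta\,\|y\|_2/\sqrt s .
$$

*Proof.* Call the observations of this part $Z_1,\dots,Z_N$. Let $\delta$ be a measurable maximizer, and put
$$
\delta^{(i)}=E(\delta\mid Z_1,\dots,Z_i),\qquad q_i=E\|\delta^{(i)}_S\|_2^2 .
$$
By convexity, $\delta^{(i)}\in\Theta_0$ and $\|\delta^{(i)}_{S^c}\|_1\le a\zeta$. By the martingale property, $q_i-q_{i-1}=E\|\delta^{(i)}_S-\delta^{(i-1)}_S\|_2^2$. Since $Eh_j(y)\le\|y\|_2\sqrt{q_0}$ and $\zeta^2/s=\epsilon^*/\nu$, it suffices to prove that $q_0\le Ca\epsilon^*/\nu$.

We bound the increments outside $S$ by the entropy argument for martingales of probabilities (Neyman, 2013). Write $\delta_{S^c}$ as the mean of a distribution $p$ on $\mathcal V_{a\zeta}$, and let $p^{(i)}=E(p\mid Z_1,\dots,Z_i)$. Pinsker's inequality gives
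$$
E\|p^{(i)}-p^{(i-1)}\|_1^2\le2E\,\mathrm{KL}(p^{(i)},p^{(i-1)})=2E\{\mathrm{Ent}(p^{(i-1)})-\mathrm{Ent}(p^{(i)})\}.
$$
The right sides sum to at most $2\log(2m)$. By the Cauchy–Schwarz inequality and (2.1),
$$
\frac LN\sum_iE\|\delta^{(i)}_{S^c}-\delta^{(i-1)}_{S^c}\|_1\le La\zeta\sqrt{\frac{2\log(2m)}N}\le a\epsilon^*. \tag{3.6}
$$

Since $\delta^{(i-1)}$ is independent of $Z_i$, (3.5) gives
$$
\nu q_{i-1}/4\le EF(\delta^{(i-1)},Z_i)+6a\epsilon^* .
$$
The conditional Jensen inequality gives $EF(\delta^{(i)},Z_i)\le EF(\delta,Z_i)$. Using the Lipschitz property to pass from $\delta^{(i-1)}$ to $\delta^{(i)}$, we obtain
$$
\frac\nu4q_{i-1}\le b_i+L\sqrt{s(q_i-q_{i-1})}, \tag{3.7}
$$
where
$$
b_i=EF(\delta,Z_i)+LE\|\delta^{(i)}_{S^c}-\delta^{(i-1)}_{S^c}\|_1+6a\epsilon^* .
$$
The $b_i$ are nonnegative. By (3.6) and the definition of $G_j$, their average is at most $8a\epsilon^*$. So $b_i\le16a\epsilon^*$ for at least $N/2$ indices.

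We may assume that $q_0>128a\epsilon^*/\nu$. At each of these indices, (3.7) then gives
$$
q_i\ge q_{i-1}+q_{i-1}^2/\bar q,\qquad\text{where }\bar q=64L^2s/\nu^2 .
$$
It follows that $1/q_{i-1}-1/q_i\ge1/(\bar q+q_N)$. The remaining differences are nonnegative, so summation yields $q_0\le2(\bar q+q_N)/N$.

Finally, (3.5) and the bound $PF(\delta)\le L\sqrt s\|\delta_S\|_2+La\zeta$ give $q_N\le\bar q+CLa\zeta/\nu$. By (2.1),
$$
q_0\le C\Big(\frac{K^2s}{n\nu^2}+\frac{K}{n\lambda}\,\frac{a\epsilon^*}\nu\Big)\le\frac{Ca\epsilon^*}\nu .\qquad∎
$$

**Theorem 3.2.** *Suppose Assumptions A and C and (2.1) hold. For each $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha$, such that with probability at least $1-\alpha-2e^{-x}$ every lasso solution satisfies*
$$
\|\hat\theta_{S^c}\|_1\le C_\alpha\frac{\epsilon^*}\lambda,\qquad\|\hat\theta-\theta^*\|_1\le C_\alpha\frac{\epsilon^*}\lambda\Big(1+\frac{Ks}{n\lambda}\Big)^{1/3}.
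$$

*Proof.* We work on $\mathcal T$.

(a) *The solution lies in $G_1\cap G_2$.* Since $F\ge0$, every $\delta\in\Theta_0$ with $\Psi(\delta)\le a\epsilon^*/3$ lies in both sets. Suppose that $\Psi(\hat\delta)>a\epsilon^*/3$, and take $\delta\in[0,\hat\delta]$ with $\Psi(\delta)=a\epsilon^*/3$.

The vector $u$ in (3.2) is a convex combination of $u_j=(v-P^{(j)}g)_S-\lambda\sigma_0$, $j=1,2$. Hence
$$
(a/3-16)\epsilon^*\le h_2(u_1)+h_1(u_2). \tag{3.8}
$$
In each term on the right, the function and its argument are independent. Also $E\|u_j\|_2\le2\lambda\sqrt s$. By Lemma 3.3, the right side of (3.8) has mean at most $C\sqrt a\,\epsilon^*$.

By Markov's inequality we can fix $a$, depending only on $\alpha$, so that (3.8) has probability at most $\alpha/2$. Outside this event $\hat\delta\in G_1\cap G_2$, and so $\|\hat\theta_{S^c}\|_1\le(a+8)\zeta$.

(b) *A cover determined by the first part.* Let $w=E_\chi h_1(\chi)$, where $\chi$ is an independent standard normal vector in $\mathbf R^S$. Lemma 3.3 gives $Ew\le C\sqrt a\,\zeta$. So $w\le C\sqrt a\,\zeta/\alpha$ with probability at least $1-\alpha/2$.

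By Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18), the set $\{\delta_S:\delta\in G_1\}$ is covered by at most $\exp(Cw^2/r^2)$ closed Euclidean balls of radius $r$. Let $\Gamma\ge2a$, $M=\Gamma\zeta$ and $r=M/(8\sqrt s)$. The number of balls is then at most $\exp(a's/\Gamma^2)$, where $a'$ depends only on $\alpha$.

Keep the balls that contain a point of norm at least $4r$. To each such ball $B$ attach the convex set
$$
Q_B=\{\delta\in\Theta_0:\ \|\delta\|_1\le M,\ \delta_S\in B\}.
$$
On $Q_B$ we have $\|\delta_S\|_2\ge2r$, so (3.5) gives $PF\ge(\Gamma^2/64-\Gamma/8-5)\epsilon^*$.

(c) *The second part excludes these sets.* Condition on the first part, and apply Lemma 3.2 to the second with $t=a's/\Gamma^2+x$. With probability at least $1-e^{-x}$, on every $Q_B$,
$$
P^{(2)}F\ge\Big(\frac{\Gamma^2}{128}-C\Gamma-\frac{Ca'Ks}{n\lambda\Gamma}\Big)\epsilon^* .
$$
This exceeds $a\epsilon^*$ when $\Gamma$ is a sufficiently large multiple, depending only on $\alpha$, of $\{1+Ks/(n\lambda)\}^{1/3}$. Then no $Q_B$ meets $G_2$.

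Suppose that $\|\hat\delta\|_1\ge M$. The point $\delta\in[0,\hat\delta]$ with $\|\delta\|_1=M$ lies in $G_1\cap G_2$. It satisfies $\|\delta_{S^c}\|_1\le M/2$, and hence $\|\delta_S\|_2\ge4r$. So it lies in some $Q_B$, a contradiction. Therefore $\|\hat\theta-\theta^*\|_1\le(\Gamma+8)\zeta$. ∎

When $\mathcal E^*=0$ there is also a trivial bound. On $\mathcal T$, (3.2) gives $\|\hat\delta\|_1\le\frac83\|\hat\delta_S\|_1$, while $\mu\|\hat\delta_S\|_1^2/s\le\mathcal E(\hat\theta)\le K\|\hat\delta\|_1$. Hence
$$
\|\hat\theta-\theta^*\|_1\le8Ks/\mu. \tag{3.9}
$$

### 3.3. A matching lower bound

As in Feldman (2016), the sample will select one of exponentially many nearly orthogonal vectors. Examples in which a unique empirical risk minimizer fails were given by Burla and Livni (2026). Here the population risk must also grow quadratically at every scale, and the overfitting is driven by the penalty.

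**Lemma 3.4.** *Let $1\le k\le d$, and let $\mathcal A$ be a nonempty set with at most $2^k$ elements. There are vectors $\omega_A\in\{-1,1\}^d$, $A\in\mathcal A$, such that for all $\beta\in\mathbf R^{\mathcal A}$,*
$$
\Big|\,\frac1d\Big\|\sum_A\beta_A\omega_A\Big\|_2^2-\|\beta\|_2^2\Big|\le\frac12\|\beta\|_2^2+C\frac kd\|\beta\|_1^2 .
$$

*Proof.* The left side equals $|\beta^\top\Sigma\beta|$, where $\Sigma$ has zero diagonal and entries in $[-1,1]$. So the claim is trivial when $d/k$ is bounded by a constant.

Otherwise we use the restricted isometry property of random sign matrices (Baraniuk et al., 2008). If $d\ge Cj\log(2|\mathcal A|)$, the vectors can be chosen so that $|\beta^\top\Sigma\beta|\le\|\beta\|_2^2/2$ for all $\beta$ with at most $j$ nonzero entries. We may take $j\ge2$ of order $d/k$.

We pass to general $\beta$ as in Oliveira (2016). Let $\|\beta\|_1=1$, and let $\bar V$ be the average of $j$ iid signed coordinate vectors with mean $\beta$. Then
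$$
E\bar V^\top\Sigma\bar V=(1-1/j)\beta^\top\Sigma\beta,\qquad E\|\bar V\|_2^2=(1-1/j)\|\beta\|_2^2+1/j .
$$
Hence $|\beta^\top\Sigma\beta|\le\{\|\beta\|_2^2+1/(j-1)\}/2$. ∎

**Theorem 3.3.** *Let $1\le s\le m$, $K,\mu>0$ and $K/\sqrt n\le\lambda\le K/4$. There are a vector $\theta^*$ with $s$ nonzero coordinates, a cube $\Theta$ centered at $\theta^*$, a distribution $P$ and a loss satisfying Assumption A, such that $\mathcal E^*=0$ and*
$$
\mathcal E(\theta)\ge\mu\|\theta-\theta^*\|_2^2\qquad\text{on }\Theta .
$$
*With probability at least $0.9$, the lasso solution is unique and satisfies*
$$
\|\hat\theta-\theta^*\|_1\ge c\,\frac s\mu\min\Big\{\lambda\Big(1+\frac{Ks}{n\lambda}\Big)^{1/3},\ K\Big\}.
$$

*Proof.* It suffices to treat $K=1$ and one universal value $\mu=c_*$. The general case follows by using the loss $Kb\,\gamma(\theta/b,z)$ on $b\Theta$, with $b=c_*K/\mu$.

Let $\theta^*$ have its first $s$ coordinates equal to $1$ and the rest equal to $0$. Write $\theta=\theta^*+\delta$, with $\delta\in[-1,1]^m$. If $s\le10n\lambda$, the nonrandom loss $\|\delta\|_2^2/2$ gives error $s\lambda$, which is enough. So assume that $s>10n\lambda$.

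(a) *The loss.* Put
$$
d=\lfloor s/5\rfloor,\quad k=\big\lfloor\min\{(\lambda^2n^2d)^{1/3},\,n/2\}\big\rfloor,\quad\rho=\frac kn,\quad\eta=\sqrt{\frac kd},\quad\kappa=\frac{k\rho^2}4 .
$$
Since $d\ge s/10>n\lambda\ge4$, we have $4\le k\le d$, $\rho\le1/2$ and $\eta\rho\le\lambda$.

Let $\mathcal A$ consist of the subsets of $\{1,\dots,k\}$ with at most $k/2$ elements, and take $\omega_A$ from Lemma 3.4. With $\mathbf 1_A\in\{0,1\}^k$ the indicator of $A$, define
$$
w_A=\rho\,(\omega_A,\,-\omega_A,\,-\eta\mathbf 1_d,\,\mathbf 1_A,\,-\mathbf 1_A,\,0,\dots,0)\in\mathbf R^m .
$$
This vector is supported on the first $s$ coordinates, and its coordinates sum to $-\rho\eta d$. Write $W\beta=\sum_A\beta_Aw_A$. By Lemma 3.4,
$$
\rho^2d\|\beta\|_2^2-C\kappa\|\beta\|_1^2\le\|W\beta\|_2^2\le3\rho^2d\|\beta\|_2^2+C\kappa\|\beta\|_1^2. \tag{3.10}
$$

Let $Z$ take each of the values $1,\dots,k$ with probability $1/(20n)$, and the value $0$ otherwise. Let $B_0=\{\beta\ge0:\|\beta\|_1\le1\}$. For $j\ge1$, let $B_j$ consist of those $\beta\in B_0$ with $\beta_A=0$ whenever $j\notin A$. Define
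$$
\gamma(\theta^*+\delta,z)=\min_{\beta\in B_z}\{\|\delta-W\beta\|_1+c_z(\beta)\},
$$
where
$$
c_0(\beta)=\sum_A\beta_A\Big(\kappa+\frac{\rho|A|}{4n}\Big),\qquad c_j(\beta)=\frac\kappa\rho\|\beta\|_1\quad(j\ge1).
$$
This loss is convex, nonnegative and $1$-Lipschitz for the $\ell_1$ norm, and it vanishes at $\theta^*$. We take $\bar l=0$. For given $\delta$ and $\beta^z\in B_z$, write $r_z=\|\delta-W\beta^z\|_1$ and $b_z=\|\beta^z\|_1$.

(b) *Quadratic growth.* Choose each $\beta^z$ to attain its minimum. Then
$$
\mathcal E(\theta)\ge\frac12(r_0+\kappa b_0)+\frac1{20k}\sum_{j=1}^k(\rho r_j+\kappa b_j). \tag{3.11}
$$
Since $\|\delta-W\beta^0\|_\infty\le2$, the upper bound in (3.10) gives
$$
\|\delta\|_2^2\le4r_0+6\rho^2d\|\beta^0\|_2^2+C\kappa b_0 .
$$
Every $A\in\mathcal A$ omits at least $k/2$ indices, so
$$
\|\beta^0\|_2^2\le\frac2k\sum_{j=1}^k\|\beta^0-\beta^j\|_2^2 .
$$
The vector $W(\beta^0-\beta^j)$ has sup norm at most $2\rho$ and $\ell_1$ norm at most $r_0+r_j$. So the lower bound in (3.10) gives
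$$
\rho^2d\|\beta^0-\beta^j\|_2^2\le2\rho(r_0+r_j)+C\kappa(b_0+b_j).
$$
Combining the last three displays with (3.11) yields $\|\delta\|_2^2\le C\mathcal E(\theta)$.

(c) *The lasso solution.* By Markov's inequality, with probability at least $0.9$ at most $k/2$ observations are nonzero. On this event let $\hat A\in\mathcal A$ be the set of nonzero values observed, and let $p_z$ be the empirical frequencies. Then $1-p_0\le\rho/2\le1/4$, and $p_j\ge1/n$ for $j\in\hat A$.

The lasso minimizes, jointly over $\delta$ and the $\beta^z$,
$$
J=\sum_{z\in\hat A\cup\{0\}}p_z\{r_z+c_z(\beta^z)\}+\lambda(\|\theta^*+\delta\|_1-s).
$$
The last term is at least $\lambda\sum_{i\le s}\delta_i\ge-\lambda\rho\eta d\,b_0-\lambda r_0$.

For $j\in\hat A$, consider the third block of $W(\beta^0-\beta^j)$ and the $j$th coordinate of its fourth block. They give
$$
r_0+r_j\ge\rho\eta d\,|b_0-b_j|+\rho\Big|b_j-\sum_{A\ni j}\beta^0_A\Big| .
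$$
Since $\eta d\ge1$ and $\kappa/(\rho^2\eta d)=\eta/4\le1/4$, it follows that
$$
r_0+r_j\ge\rho\sum_{A\not\ni j}\beta^0_A,\qquad\frac\kappa\rho|b_0-b_j|\le\frac{r_0+r_j}4 .
$$
Consequently
$$
r_j+c_j(\beta^j)\ge\frac{3\rho}4\sum_{A\not\ni j}\beta_A^0+\frac\kappa\rho b_0-r_0 .
$$

Insert these bounds in $J$, and use $2p_0-1-\lambda\ge1/4$. We obtain
$$
J\ge\frac{r_0}4+\sum_A\beta^0_A\,\phi(A),\qquad\phi(A)=\frac\rho{4n}\big(3|\hat A\setminus A|+p_0|A|\big)-\Lambda,
$$
where $\Lambda=\lambda\rho\eta d-p_0\kappa-(1-p_0)\kappa/\rho$.

Since $\lambda\rho\eta d\ge\rho^2\eta^2d=4\kappa$, we have $\Lambda\ge5\kappa/2$. Thus $\phi(\hat A)\le\rho^2/8-\Lambda<0$. For $A\ne\hat A$,
$$
\phi(A)-\phi(\hat A)=\frac\rho{4n}\big\{(3-p_0)|\hat A\setminus A|+p_0|A\setminus\hat A|\big\}>0 .
$$
Hence $J\ge\phi(\hat A)$, and equality forces $r_0=0$ and $\beta^0_{\hat A}=1$. Equality is attained at $\delta=w_{\hat A}$, with $\beta^z_{\hat A}=1$ for all $z\in\hat A\cup\{0\}$.

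So $\hat\theta=\theta^*+w_{\hat A}$ is the unique solution, and
$$
\|\hat\theta-\theta^*\|_1\ge2\rho d\ge d\min\{(\lambda^2d/n)^{1/3},\,1/2\}.\qquad∎
$$

Theorems 3.2 and 3.3, with (3.9), prove (1.3).

Under Assumption A, Hoeffding's inequality gives the bound in (1.2) at each fixed $\theta$. Theorem 3.3 therefore also shows that such pointwise bounds, together with convexity and curvature, do not imply (1.1) for all $s$.

### 3.4. Criteria that are not sums of independent terms

For smooth criteria the situation changes, provided that the pointwise bounds are imposed on derivatives. Write $\|\xi\|_{\psi_2}=\inf\{t>0:E\exp(\xi^2/t^2)\le2\}$.

**Theorem 3.4.** *Let $\Xi$ be a random function that is twice continuously differentiable on a neighborhood of $B=\{\theta:\|\theta-\theta^*\|_1\le M\}$. Suppose that, for all $i,j\le m$ and each fixed $\theta\in B$,*
$$
\|\partial_j\Xi(\theta^*)\|_{\psi_2}\le a_1,\qquad\|\partial_i\partial_j\Xi(\theta)\|_{\psi_2}\le a_2 .
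$$
*Then, for every $x>0$, with probability at least $1-e^{-x}$,*
$$
\sup_{\theta\in B}|\Xi(\theta)-\Xi(\theta^*)|\le CM(a_1+a_2M)\sqrt{\log(2m)+x}.
$$

*Proof.* We may assume that $\theta^*=0$ and $\Xi(0)=0$. For $v_1,\dots,v_{k+1}\in\mathcal V_M$, let $\bar v$ be their average and $\bar v_{-i}$ the average with $v_i$ omitted. Put
$$
J_k(v_1,\dots,v_{k+1})=\frac1{k+1}\sum_i\Xi(\bar v_{-i})-\Xi(\bar v),\qquad k\ge1 .
$$
The vectors $\bar v_{-i}-\bar v=(\bar v-v_i)/k$ sum to zero and have $\ell_1$ norm at most $2M/k$. So the linear terms in the Taylor expansion at $\bar v$ cancel. The integral form of the remainder and Minkowski's inequality give
$$
\|J_k(v_1,\dots,v_{k+1})\|_{\psi_2}\le2a_2M^2/k^2 .
$$
Similarly, $\|\Xi(v)\|_{\psi_2}\le a_1M+a_2M^2/2$ for $v\in\mathcal V_M$.

Fix a realization of $\Xi$ and a point $\theta\in B$. Let $V_1,V_2,\dots$ be iid on $\mathcal V_M$ with mean $\theta$, and let $\bar V_k$ be the average of the first $k$. Then
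$$
E_V\Xi(\bar V_k)-E_V\Xi(\bar V_{k+1})=E_VJ_k(V_1,\dots,V_{k+1}),
$$
and $E_V\Xi(\bar V_k)\to\Xi(\theta)$ by bounded convergence. Summing over $k$ gives the deterministic inequality
$$
\sup_B|\Xi|\le\max_{\mathcal V_M}|\Xi|+\sum_{k\ge1}\max_{\mathcal V_M^{k+1}}|J_k| .
$$

Apply a union bound to each maximum, allowing failure probability $e^{-x}/2$ for the first and $2^{-k-1}e^{-x}$ for the $k$th term of the series. That term is then at most $Ca_2M^2k^{-3/2}\sqrt{\log(2m)+x}$, and the series converges. ∎

With $\Xi=l_n-l$ and Hoeffding's inequality, this proves (1.2) for bounded $M$ and every iid loss with bounded first and second partial derivatives. Convexity is not required, and $m$ may exceed $n$.

We finish with the Cox model. Let $Z_i=(Y_i,\Delta_i,X_i)$ be iid, with $\|X\|_\infty\le K$, $Y\le\tau$ and $\pi=P(Y\ge\tau)>0$. Proportional hazards are not assumed. With $r_t=1(Y\ge t)e^{\theta^\top X}$, put
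$$
l_n(\theta)=\frac1n\sum_i\Delta_i\big\{\log P_nr_t\big|_{t=Y_i}-\theta^\top X_i\big\},\qquad l(\theta)=E\,\Delta_1\big\{\log Pr_t\big|_{t=Y_1}-\theta^\top X_1\big\}.
$$
The following bound has the form stated by Kong and Nan (2012), with the relative risk bounded only at $\theta^*$. For the correctly specified model, Huang et al. (2013) obtain the same rate by martingale methods.

**Corollary 3.1.** *Suppose Assumption B holds and $e^{|\theta^{*\top}X|}\le U$. Let*
$$
\lambda\ge\frac{CKU^2}\pi\sqrt{\frac{\log(2m)+x}n},\qquad M=200\Big(\frac{\mathcal E^*}\lambda+\lambda D\Big),
$$
*and suppose that $KM\le1$. With probability at least $1-e^{-x}$, every lasso solution satisfies $\|\hat\theta-\theta^*\|_1\le M$ and $\mathcal E(\hat\theta)\le2\lambda M$.*

*Proof.* Fix $\theta\in B$, so that $r_t\le eU$ and $Pr_t\ge\pi/(eU)$ for $t\le\tau$. For a function $f$ of $X$, put $\mathsf m_t(f)=Pr_tf/Pr_t$ and $\hat{\mathsf m}_t(f)=P_nr_tf/P_nr_t$. If $|f|\le1$ and $P_nr_t>0$, then
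$$
|\hat{\mathsf m}_t(f)-\mathsf m_t(f)|\,Pr_t\le\big|(P_n-P)r_t\{f-\mathsf m_t(f)\}\big|+2|(P_n-P)r_t| .
$$
Take $t=Y_i$ and condition on $Z_i$. That observation contributes at most $CU/n$ to the right side, and Hoeffding's inequality applies to the others. Hence
$$
\|\hat{\mathsf m}_{Y_i}(f)-\mathsf m_{Y_i}(f)\|_{\psi_2}\le\frac{CU^2}{\pi\sqrt n}.
$$

Writing $x_j$ for the $j$th coordinate function, we have
$$
\partial_jl_n=\frac1n\sum_i\Delta_i\{\hat{\mathsf m}_{Y_i}(x_j)-X_{ij}\},\qquad
\partial_j\partial_kl_n=\frac1n\sum_i\Delta_i\{\hat{\mathsf m}_{Y_i}(x_jx_k)-\hat{\mathsf m}_{Y_i}(x_j)\hat{\mathsf m}_{Y_i}(x_k)\}.
$$
Replacing $\hat{\mathsf m}$ by $\mathsf m$ gives averages of bounded iid terms, with means $\partial_jl$ and $\partial_j\partial_kl$. By the triangle inequality, Theorem 3.4 applies to $l_n-l$ with $a_1=CKU^2/(\pi\sqrt n)$ and $a_2=Ka_1$. So the supremum in (1.2) is at most $\lambda M/4$ with probability at least $1-e^{-x}$.

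We conclude by the convexity argument of van de Geer (2008). On this event, every $\theta=\theta^*+\delta$ in $B\cap[\theta^*,\hat\theta]$ satisfies
$$
\mathcal E(\theta)+\lambda\|\delta\|_1\le\mathcal E^*+\lambda M/4+2\lambda\|\delta_S\|_1 .
$$
In particular, $\mathcal E(\theta)+\mathcal E^*\le2\lambda M$.

If $\|\delta\|_1=M$, the same inequality gives $\|\delta_S\|_1\ge M/3$. Assumption B then yields $M^2/9\le2D\lambda M$, which contradicts $M\ge200\lambda D$. Hence $\hat\theta\in B$, and both claims follow. ∎
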